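# On the universality of double descent in uncertainty quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double descent in the confidence of classifiers has been observed by solving models with Gaussian, or Gaussian-equivalent, features. We prove it for logistic last-layer classifiers without any such equivalence. We assume that the $p$ features have norm $O(\sqrt p)$ and bounded fourth moments, that they stay away from subspaces of proportional codimension, and that no linear classifier is nearly perfect. The number of samples $n$ is proportional to $p$, and $p\to\infty$ before the Gaussian prior is made diffuse. Below an interpolation threshold $n_\star$, the test log-loss of the exact Bayesian classifier is then of order $p/(n_\star-n)$. It diverges at the threshold and is finite above it, and the area under the peak is the Occam factor of the prior. The Laplace approximation predicts $1/2$ below the threshold and has diverging loss at it. Evidence maximization keeps the loss bounded throughout. Under an additional anti-concentration condition, the calibration error of the Bayesian classifier tends to exactly $p/n_\star$ as the threshold is approached from below.

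## 1 Introduction

A common way to attach uncertainty to a neural network is to freeze its features and treat the last layer as a logistic model. One can then report the fitted scores, average them over the posterior, or replace the posterior by its Laplace approximation. When the number of features is comparable to the number of samples, classical asymptotics say little about any of these methods.

Clarté, Loureiro, Krzakala and Zdeborová (2022) compared the three in the random features model. Solving their asymptotic equations numerically, they found that the unregularized classifier is most overconfident at the interpolation threshold. They also found that the Laplace approximation can err in either direction, and that tuning the prior by evidence maximization produces no peak. Their analysis replaces the features by Gaussian vectors, and they list the Gaussian assumption as its first limitation.

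This leaves two questions. Do these phenomena belong to the solvable model or to overparametrized classification in general? And is the peak removed by Bayesian averaging or by the choice of the prior?

We answer both under moment and non-degeneracy conditions, (A1)–(A3) below, in the proportional limit. The labels need not come from a linear teacher, and the coordinates of the features may be dependent.

- With a diffuse prior, exact Bayesian averaging does not remove the peak. The test loss has a pole of order one on the overparametrized side of the threshold (Theorem 3.1).
- With one further condition, (A4), two constants are determined exactly. The calibration error at the pole is $p/n_\star$, and the residue of the pole is $1$ on logarithmic average (Theorem 3.2).
- Evidence maximization removes the divergence (Theorem 3.3).
- With a diffuse prior, the Laplace approximation passes abruptly from no confidence to unbounded loss at the threshold (Theorems 3.1 and 3.4).

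**Related work –** The separability threshold was found by Cover (1965) for random labels and by Candès and Sur (2020) for Gaussian logistic models. Montanari et al. (2023) transfer Gaussian max-margin asymptotics to other features by universality. Chardon et al. (2024) treat more general designs up to constant factors in $n$. Bai et al. (2021) prove overconfidence of Gaussian logistic regression for small $p/n$.

For Gaussian features and random labels, the pole can be read from the volume formula of Gardner (1988), proved by Shcherbina and Tirozzi (2003). Our proofs use the cavity method (Talagrand, 2011; El Karoui et al., 2013), which Sáenz and Sur (2026) apply to posterior marginals in generalized linear models. The notions of pressure and of counting active constraints come from the jamming picture of the perceptron (Franz and Parisi, 2016). Under our assumptions there is no replica formula to solve, and we work with differential inequalities instead.

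The link between evidence and cumulative log-loss is classical (Haussler et al., 1994), as is the Occam factor (MacKay, 1992). Hodgkinson et al. (2023) contrast evidence and predictive loss in Gaussian process regression. Wilson and Izmailov (2020) and Cheng and Spiegel (2026) report that averaging attenuates double descent in networks. The preprint arXiv:2612.47897 relates the peak of point estimators to a single vanishing eigenvalue.

**Notation –** We write $|\cdot|$ for the Euclidean norm and $x_\pm=\max(\pm x,0)$. The sigmoid is $\sigma$, the logistic loss is $\ell=-\log\sigma$, and $\sigma_V(\omega)=\int\sigma(u)\,\mathcal N(u|\omega,V)\,du$.

## 2 Setting

### 2.1 Probabilistic classifiers and uncertainty

The data are $n$ independent copies of $(\varphi,y)\in\mathbb R^p\times\{\pm1\}$. Put $z_i=y_i\varphi_i$ and
$$U(\theta)=\sum_{i\le n}\ell(\theta\cdot z_i)+\frac{p\,|\theta|^2}{2s^2}.$$
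The prior is thus $\mathcal N(0,s^2I/p)$, and $s$ is the typical size of a logit under it. The prior precision of Clarté et al. is $\lambda=s^{-2}$, so a diffuse prior means large $s$.

**Empirical risk classifier –** $\hat f_{\rm erm}(\varphi)=\sigma(\hat\theta\cdot\varphi)$, where $\hat\theta$ minimizes $U$.

**Bayesian classifiers –** The exact classifier $\hat f_{\rm B}(\varphi)$ is the average of $\sigma(\theta\cdot\varphi)$ under the posterior, whose density is proportional to $e^{-U}$. The Laplace classifier $\hat f_{\rm Lap}$ averages instead under $\mathcal N(\hat\theta,H^{-1})$, with $H=\nabla^2U(\hat\theta)$. The empirical Bayes classifier $\hat f_{\rm eb}$ is $\hat f_{\rm B}$ with $s\in[0,s_{\max}]$ chosen to maximize the evidence, the prior mean of $\prod_i\sigma(\theta\cdot z_i)$.

**Performance and uncertainty –** The test loss $\mathcal L_t(n)$ of $\hat f_t$ is minus the logarithm of the probability it gives to a fresh label, averaged over the fresh sample and the training set. We write $\mathcal E_t$ for its misclassification error and
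$$\mathrm{ECE}_t=\mathbb E\,\big|\hat f_t-\mathbb P(y=1\mid\hat f_t)\big|$$
for its expected calibration error.

### 2.2 The data model

There are a constant $K\ge1$ and a sequence $\varepsilon_p\to0$ such that, for all unit vectors $u$ and all matrices $0\preceq B\preceq I$:

- **(A1)** $|\varphi|^2\le Kp$ almost surely, and $\mathbb E(u\cdot\varphi)^4\le K$.
- **(A2)** $\mathbb P\big(\varphi^\top B\varphi<K^{-1}\operatorname{Tr}B-\varepsilon_pp\big)\le\varepsilon_p$.
- **(A3)** $\mathbb E(y\,u\cdot\varphi)_-^2\ge1/K$.

Theorem 3.2 alone also uses

- **(A4)** $\lim_{t\to0}\limsup_{p}\sup_{|u|=1}\mathbb P(|u\cdot\varphi|\le t)=0$.

For example, let $\varphi$ be a centred, $O(1)$-Lipschitz function of a standard Gaussian vector, with bounded coordinates and covariance bounded below. Gaussian concentration gives (A1). The Poincaré inequality gives $\operatorname{Var}(\varphi^\top B\varphi)=O(p)$, hence (A2). With $f_\star=\mathbb P(y=1\mid\varphi)$, (A3) then holds whenever $\min(f_\star,1-f_\star)$ is bounded away from zero in probability.

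This example covers the erf random features of Clarté et al., and any fixed deep feature map obeying the same bounds. Conditions (A1)–(A3) also survive taking mixtures, and multiplying $\varphi$ by a random factor bounded above and below. Condition (A4) holds, for instance, for a well-conditioned log-concave vector conditioned on $|\varphi|^2\le Kp$ with $K$ large.

The distance of the data from separability is
$$\rho_n=\min_{|\theta|=1}\frac1p\sum_{i\le n}(\theta\cdot z_i)_- .$$
One more sample increases $\mathbb E\rho_n$ by at most $K/p$. Our assumptions do not relate different values of $p$, so we pass to a subsequence along which $\mathbb E\rho_{\lfloor\alpha p\rfloor}$ converges to a non-decreasing Lipschitz function $\rho(\alpha)$. The **interpolation threshold** is
$$\alpha_\star=\max\{\alpha:\rho(\alpha)=0\},\qquad n_\star=\alpha_\star p.$$
It lies between $1$ and a constant $C_K$ (Appendix A).

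Fix any $\bar\alpha\ge C_K+1$. We let $p\to\infty$ with $n/p\to\alpha\in[1/\bar\alpha,\bar\alpha]$ and $s$ fixed. An *asymptotic* bound is one satisfied by all limit points. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$ and $\bar\alpha$.

## 3 Results

### 3.1 Technical results

**Theorem 3.1 (Double descent).** *Assume (A1)–(A3), let $s\ge1$, and put $\delta=|\alpha-\alpha_\star|$. The following hold asymptotically.*

*(i) If $\alpha<\alpha_\star$ and $s\ge\delta^{-2}$, then*
$$\frac{c}{\alpha_\star-\alpha}\le\mathcal L_{\rm B}\le\frac{C}{\alpha_\star-\alpha}.$$
*The upper bound holds for every $s\ge1$.*

*(ii) If $\alpha>\alpha_\star$, then $\mathcal L_{\rm B}$, $\mathcal L_{\rm erm}$ and $\mathcal L_{\rm Lap}$ are at most $C\delta^{-7}$.*

*(iii) For every $M$ there is $\varepsilon>0$ such that these three losses all exceed $M$ whenever $\alpha_\star\le\alpha\le\alpha_\star+\varepsilon$ and $s\ge1/\varepsilon$.*

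*(iv) For $0<\varepsilon\le1/2$,*
$$\log s-8\log\frac1\varepsilon-C\ \le\ \frac1p\sum_{|n-n_\star|\le\varepsilon p}\mathcal L_{\rm B}(n)\ \le\ \log s+C.$$

A prior that is too wide by a factor $s$ in $p$ directions costs $p\log s$ in log-evidence. Part (iv) says that, to leading order, this whole cost is paid by the samples that arrive at the threshold. Taking $\varepsilon=Cs^{-1/8}$ shows that the peak has height at least $cs^{1/8}$ for large $s$.

**Proof idea:** We first show that the posterior law of a fresh logit is nearly Gaussian, although the features are not. We then ask each sample for a margin $b$ and consider $F$, minus the log-evidence per parameter. Its derivative in $\alpha$ is the test loss, and its derivative in $b$ is the pressure exerted by the samples. The Gaussian form of the logit gives
$$\partial_\alpha F\asymp S\,\partial_bF,$$
where $S$ is the scale of the logits. Samples can therefore be traded for margin at a rate known up to constants. It follows that the best attainable margin vanishes linearly at $\alpha_\star$ (Proposition B.2). Two duality arguments then show that $\mathcal L_{\rm B}$ is of the order of the inverse margin. The complete proofs are in Appendices A–C.

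### 3.2 Calibration at the threshold

**Theorem 3.2 (Exact constants).** *Assume (A1)–(A4). Let $p\to\infty$, and then let $\delta=\alpha_\star-\alpha\downarrow0$ with any $s\ge\delta^{-2}$. Then $\mathbb E\min(\hat f_{\rm B},1-\hat f_{\rm B})\to0$, and*
$$\mathcal E_{\rm B}\to\frac1{\alpha_\star},\qquad \mathrm{ECE}_{\rm B}\to\frac1{\alpha_\star},\qquad \frac1p\sum_{j<n}\mathcal L_{\rm B}(j)=(1+o(1))\log\frac1\delta .$$

Near the threshold the Bayesian classifier is certain about almost every input and wrong on a fraction $p/n_\star$ of them. The reason is that about $p$ samples are needed to pin the posterior down, and a sample is one of them precisely when the other samples misclassify it.

The last formula says that $\delta\,\mathcal L_{\rm B}$ averages to $1$ on a logarithmic scale. These values agree with Gardner's solution for random labels, where the threshold is $2$ and the error is $1/2$.

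### 3.3 Evidence maximization

**Theorem 3.3.** *Under (A1)–(A3), $\mathcal L_{\rm eb}\le C$ asymptotically, for every fixed $s_{\max}$ and every $\alpha\in[1/\bar\alpha,\bar\alpha]$, including $\alpha_\star$. The constant does not depend on $s_{\max}$.*

A large test loss requires a posterior that is much narrower than its distance from the origin. Such a posterior has smaller evidence than the model that predicts $1/2$, so evidence maximization rejects it.

### 3.4 The Laplace approximation

**Theorem 3.4.** *Assume (A1)–(A3) and fix $\alpha<\alpha_\star$. As $p\to\infty$ and then $s\to\infty$,*
$$\mathbb E\,|\hat f_{\rm Lap}-\tfrac12|\to0,\qquad\mathcal L_{\rm Lap}\to\log2,\qquad\mathcal L_{\rm erm}\to\infty .$$

Under (A1)–(A3), the test losses therefore behave as follows when $s$, or $s_{\max}$, tends to infinity.

| Classifier | $\alpha<\alpha_\star$ | $\alpha=\alpha_\star$ | $\alpha>\alpha_\star$ |
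|---|---|---|---|
| Empirical risk | $\infty$ | $\infty$ | finite |
| Laplace | $\log 2$ | $\infty$ | finite |
| Exact Bayes | $\asymp(\alpha_\star-\alpha)^{-1}$ | $\infty$ | finite |
| Empirical Bayes | $\le C$ | $\le C$ | $\le C$ |

If (A4) also holds, then just below the threshold the exact posterior predicts nearly $0$ or $1$, while its Laplace approximation predicts $1/2$.

## 4 Conclusion

For logistic last layers with a diffuse prior, double descent in uncertainty follows from (A1)–(A3) and does not need Gaussian equivalence. It affects exact Bayesian inference, and the exponent on the overparametrized side is the same for every admissible distribution. Choosing the prior from the data removes the divergence.

**Limitations:** The features are well conditioned and are not trained on the same samples. The threshold refers to separation up to a vanishing hinge loss, not to exact separation. We do not claim that the exponents $7$ and $1/8$ are sharp, and we obtain the residue $1$ only on logarithmic average. Theorem 3.3 excludes a divergence but does not prove monotonicity. We do not address the milder bump that Clarté et al. observe under cross-validation.

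# Appendix

## A Cavity estimates

The symbols $o(1)$, $O(\cdot)$ and "w.h.p." refer to $p\to\infty$. They may depend on $s$ and other fixed parameters, and are uniform when these stay bounded. Since $c$ and $C$ do not depend on the subsequence, we pass to further subsequences freely and omit $o(1)$ terms in asymptotic bounds.

We use the Efron–Stein, symmetrization and contraction inequalities (Boucheron et al., 2013), and two facts from Brascamp and Lieb (1976). Marginals of log-concave functions are log-concave. If $\nabla^2U\succeq\lambda I$, the measure proportional to $e^{-U}$ satisfies the Poincaré inequality $\operatorname{Var}f\le\lambda^{-1}\langle|\nabla f|^2\rangle$.

By (A1), (A3) and the Paley–Zygmund inequality, every unit $u$ satisfies
$$\mathbb P(u\cdot z\le-c)\ge c,\qquad\mathbb P(u\cdot z\ge c)\ge c.\tag{1}$$
For $\psi(x)=x_-$ or $|x|$, symmetrization and contraction give
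$$\mathbb E\sup_{|u|\le1}\Big|\sum_i\psi(u\cdot z_i)-n\,\mathbb E\psi(u\cdot z)\Big|\le4\sqrt{Knp}.$$
Hence $\rho(\alpha)\ge c\alpha-4\sqrt{K\alpha}$ with $c=c(K)$, which bounds $\alpha_\star$ above. Also $\alpha_\star\ge1$, because $\rho_n=0$ for $n<p$. Finally,
$$\Gamma:=\sup_{|u|=1}\frac1n\sum_i|u\cdot z_i|\quad\text{satisfies}\quad\mathbb E\Gamma\le C.\tag{2}$$

### A.1 A fresh logit is Gaussian

Let $\langle\cdot\rangle$ be the average under any measure proportional to $e^{-U}$ with $\nabla^2U\succeq(p/s^2)I$. Denote its mean by $m$ and its covariance by $\Sigma$, so that $\|\Sigma\|\le s^2/p$. Let $b\ge0$, and assume $|m|+b=O(1)$. For a fresh sample $z$, put
$$v=\operatorname{Tr}\Sigma,\qquad S=1+b+|m|+\sqrt v,\qquad\omega=m\cdot z-b,\qquad V=z^\top\Sigma z.$$

**Lemma A.1.** *If $f$ is continuous with polynomial growth, then $\langle f(\theta\cdot z-b)\rangle-\int f\,d\mathcal N(\omega,V)\to0$ in probability over $z$, uniformly in the measure.*

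*Proof.* Write $\lambda=p/s^2$ here. Define the tensor-valued Appell polynomials
$$P_k(\theta)=\nabla_h^k\big(e^{h\cdot\theta}/\langle e^{h\cdot\theta}\rangle\big)\big|_{h=0}.$$
They have mean zero for $k\ge1$. For a symmetric tensor $Q$ we have $\partial_j(Q\cdot P_k)=k\,Q(e_j,\cdot)\cdot P_{k-1}$. Iterating the Poincaré inequality, as in Liu and Li (2022), gives
$$\langle(Q\cdot P_k)^2\rangle\le k!^2\lambda^{-k}|Q|^2.$$
The cumulant tensor $T_r$ of order $r\ge2$ satisfies $T_r(e_j,\cdot)=\langle(\theta_j-m_j)P_{r-1}\rangle$. Cauchy–Schwarz and summation over $j$ yield $|T_r|^2\le p\,(r-1)!^2\lambda^{-r}=O(p^{1-r})$.

The second-moment operator of $z^{\otimes r}$ has the same norm as the integral operator with kernel $(z\cdot z')^r$. For $r\ge3$, the Schur test and (A1) bound this norm by
$$\sup_z\mathbb E_{z'}|z\cdot z'|^r\le(Kp)^{r-3}\sup_z\mathbb E_{z'}|z\cdot z'|^3=O(p^{r-3/2}).$$
The $r$-th cumulant of $\theta\cdot z$ is $T_r\cdot z^{\otimes r}$, so its mean square is $O(p^{-1/2})$. Since $V\le Ks^2$ and $\omega$ is tight, the method of moments concludes. ∎

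### A.2 Loss and force

Let $\pi_{\omega,V}$ be the law proportional to $\sigma(u)\mathcal N(u|\omega,V)$, and put
$$\Lambda=-\log\sigma_V(\omega),\qquad g=\mathbb E_\pi\sigma(-u)=-\partial_\omega\Lambda,\qquad X=\sqrt{1+V}+\omega_- .$$

**Lemma A.2.**

*(a) We have $\Lambda\le\log2+\omega_-$. Moreover $g\lesssim X/(V+X)$ and $\Lambda\lesssim X^2/(V+X)$, and these two bounds can be reversed when $\omega\le0$.*

*(b) If $V\ge1$ and $\omega\ge-V/2$, then $\mathbb E_\pi u\ge cV/X-C$. If also $\omega\le0$, then $\mathbb E_\pi u^2\lesssim(V/X)^2$.*

*Proof.* By log-concavity, $g\in(0,1)$ decreases in $\omega$, while $\mathbb E_\pi u$ increases in $\omega$. So it suffices to treat $\omega\le0$. The identity $\sigma_V(\omega)=e^{\omega+V/2}\sigma_V(-\omega-V)$ gives $g=1/2$ at $\omega=-V/2$. Thus $g\asymp1$ if $\omega\le-V/2$ or $V\le1$, as claimed.

In the remaining range, $\pi$ has density proportional to $q(u)=\sigma(u)e^{u\omega/V-u^2/2V}$. We have $q(u)\le e^{u/2}$ for $u<0$, and
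$$\int_0^\infty u^jq\asymp(V/X)^{j+1}\quad(j=0,1,2),\qquad\int\sigma(-u)q\asymp1,\qquad V/X\ge\tfrac12.$$
This proves (b) and the bounds on $g$. The bounds on $\Lambda$ follow from $\Lambda=\log2+\int_\omega^0g$. ∎

**Lemma A.3.** *In the setting of Section A.1, for large $p$,*
$$-\mathbb E_z\log\langle\sigma(\theta\cdot z-b)\rangle\asymp\frac{S^2}{S+v},\qquad\mathbb E_zg\asymp(\mathbb E_zg^2)^{1/2}\asymp\frac S{S+v}.$$

*Proof.* By Jensen's inequality, $-\log\langle\sigma\rangle\le1+|\omega|+\sqrt V$, which is bounded in $L^2$. Lemma A.1 therefore lets us replace it by $\Lambda$.

By (A1), $\mathbb EV^2\le Kv^2$ and $\mathbb EX^4\lesssim S^4$. By (A2) with $B=p\Sigma/s^2$,
$$V\ge v/K-o(1)\quad\text{w.h.p.}\tag{3}$$
On this event, $X/(V+X)\lesssim\max(1,X/S)\,S/(S+v)$. This gives the upper bounds.

By (1), (3) and Markov's inequality, with probability at least $c$ we have $\omega\le0$, $X\gtrsim S$ and $V\lesssim v$ together. This gives the lower bounds. ∎

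### A.3 A family of posteriors

We allow a margin $b\ge0$ and a deterministic prior mean $s\xi$:
$$U(\theta)=\sum_i\ell(\theta\cdot z_i-b)+\frac p2\Big|\frac\theta s-\xi\Big|^2,\qquad F=-\frac1p\log\int\prod_i\sigma(\theta\cdot z_i-b)\,d\mathcal N\big(s\xi,\tfrac{s^2}pI\big).$$
Write $\mathcal L=-\mathbb E\log\langle\sigma(\theta\cdot z-b)\rangle$, $g_i=\langle\sigma(b-\theta\cdot z_i)\rangle$ and $\bar g=\mathbb Eg_i$. The case $b=0$, $\xi=0$ is the posterior of Section 2. We also need the soft-margin problem
$$\Psi_k=\min_\theta\ \frac{|\theta|^2}2+\frac kp\sum_i(1-\theta\cdot z_i)_+ ,$$
whose minimizer is denoted $\theta_k$.

Comparing $U(\hat\theta)$ with $U(0)$ shows that $|\hat\theta|=O(1)$ for every data set. Strong convexity gives $\langle|\theta-\hat\theta|^2\rangle\le s^2$, so $\langle|\theta|^2\rangle=O(1)$ too.

**Lemma A.4.** *Each of $F,\rho_n,\Psi_k,|m|,v,|\hat\theta|$ is within $o(1)$ of its mean w.h.p. Removing one sample changes $m$ and $v$ by $o(1)$.*

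*Proof.* Adding sample $i$ increases $pF$, $p\rho_n$ or $p\Psi_k$ by at most its loss under the posterior, or at the minimizer, computed without it. That loss has second moment $O(1)$. By Efron–Stein, the three variances are $O(1/p)$.

Next let $Q=|\theta^1|^2$ or $Q=\theta^1\cdot\theta^2$, and for $|t|\le1/(4s^2)$ put
$$G(t)=\frac1p\log\iint e^{-U(\theta^1)-U(\theta^2)+tpQ}.$$
The exponent is $p/(2s^2)$-strongly concave, and the second moments remain $O(1)$. The same argument gives $\operatorname{Var}G(t)=O(1/p)$, and the Poincaré inequality gives $G''=O(1)$. Since $G'(0)=(G(t)-G(0))/t+O(t)$, its variance tends to zero. This handles $|m|^2+v$ and $|m|^2$. For $|\hat\theta|^2$, use $G(t)=-p^{-1}\min_\theta(U-tp|\theta|^2)$, whose second derivative is also $O(1)$.

Finally, switch on the loss of one sample with a weight in $[0,1]$. The derivative of $\langle f\rangle$ in this weight is $-\operatorname{Cov}(f,\ell)$. By the Poincaré inequality it is $O(p^{-1/2})$, both for $f=u\cdot\theta$ with $|u|=1$ and for $f=|\theta|^2$. ∎

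From now on we treat $S$ and $v$ as deterministic. Let $m^{-i}$, $\omega_i$ and $V_i$ be computed from the posterior without sample $i$, with $z=z_i$. The full posterior is that measure reweighted by $\sigma(\theta\cdot z_i-b)$. By Lemma A.1, the posterior law of $\theta\cdot z_i-b$ is therefore asymptotically $\pi_{\omega_i,V_i}$. Because $\sigma$ is increasing,
$$m\cdot z_i\ge m^{-i}\cdot z_i.\tag{4}$$
Lemma A.3 gives the central estimate
$$\mathcal L\asymp S\bar g,\qquad\bar g\asymp(\mathbb Eg_i^2)^{1/2}\asymp\frac S{S+v}.\tag{5}$$

### A.4 Identities and free energy bounds

The function $F\ge0$ is convex and increasing in $b$, and
$$p\,\mathbb E[F(n+1)-F(n)]=\mathcal L(n),\qquad\partial_b\mathbb EF=\tfrac np\,\bar g.\tag{6}$$
Integration by parts gives $\langle\nabla U\rangle=0$ and $\langle\theta\cdot\nabla U\rangle=p$. For $\xi=0$, using $u\sigma(-u)\le1$, these become
$$\sum_ig_iz_i=\frac p{s^2}m,\qquad|m|^2+v\le s^2\Big(1+\frac np+\frac bp\sum_ig_i\Big).\tag{7}$$

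The quantity $pF$ is the relative entropy of the posterior with respect to the prior, plus $\sum_i\langle\ell(\theta\cdot z_i-b)\rangle$. Gaussians maximize entropy, so this relative entropy is at least $\frac p2\big(|m/s-\xi|^2+v/s^2-1-\log(v/s^2)\big)$. Hence
$$F\ge\frac12\Big|\frac ms-\xi\Big|^2+\frac1p\sum_i(b-m\cdot z_i)_+,\qquad F\ge\log\frac s{\sqrt v}-\frac12.\tag{8}$$

In the other direction, for every $h\in\mathbb R^p$ and $0<\tau\le s$,
$$F\le C+\log\frac s\tau+\frac12\Big|\frac hs-\xi\Big|^2+\frac1p\sum_i(b+\tau-h\cdot z_i)_+.\tag{9}$$
To see this, let $\mathcal S_\tau=\{\theta:\max_i|\theta\cdot z_i|\le\tau\}$. By Šidák (1967), the centred Gaussian mass of an intersection of symmetric slabs is at least the product of their masses. So $\mathcal S_s$ has $\mathcal N(0,s^2I/p)$-mass at least $c^n$, and by scaling $\mathcal S_\tau$ has mass at least $(\tau/s)^pc^n$. By symmetry of $\mathcal S_\tau$, the prior mass of $h+\mathcal S_\tau$ is at least $e^{-p|h/s-\xi|^2/2}$ times this. Restricting the integral to $h+\mathcal S_\tau$ proves (9).

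## B The margin near the threshold

### B.1 Trading samples for margin

**Lemma B.1.** *There is $c_1>0$ with the following property. Let $\delta>0$ with $\alpha+\delta\le\bar\alpha$, let $0<\eta\le1$, and suppose $\rho(\alpha+\delta)<c_1\eta\delta$. Then there is a symmetric function $\theta=O(1)$ of the first $n$ samples such that $|\theta|\lesssim\delta^{-2}$ w.h.p. and*
$$\mathbb E(1-\theta\cdot z_i)_+\lesssim\eta\delta^{-2},\qquad\mathbb E(\theta\cdot z_i)_-^4\lesssim\delta^{-8}.$$

*Proof.* Put $\zeta=c_1\eta\delta$, $n_1=\lfloor(\alpha+\delta/2)p\rfloor$ and $n_2=\lfloor(\alpha+\delta)p\rfloor$.

*Step 1: a deterministic direction.* Let $\mathcal K$ consist of $0$ and the unit vectors $u$ with $\sum_{i\le n_1}(u\cdot z_i)_-\le\zeta p$. W.h.p. the minimizer defining $\rho_{n_2}$ belongs to $\mathcal K$, and its hinge loss on the later samples is also at most $\zeta p$. For small $c_1$, (1) gives
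$$c\delta p\le\mathbb E\sup_{u\in\mathcal K}\sum_{n_1<i\le n_2}\big[\mathbb E_z(u\cdot z)_--(u\cdot z_i)_-\big]\le2\,\mathbb E\sup_{u\in\mathcal K}u\cdot Y.$$
Here $Y=\sum_{n_1<i\le n_2}\pm z_i$ has independent random signs, and the second step is symmetrization and contraction. The vector $Y$ is independent of $\mathcal K$, and $\mathbb E|Y|\lesssim\sqrt\delta\,p$. So some deterministic unit vector $e$ satisfies $\mathbb E\sup_{\mathcal K}u\cdot e\ge2w$, where $w=c\sqrt\delta$. With probability at least $w$, some $u\in\mathcal K$ has $u\cdot e\ge w$.

*Step 2: shifting the prior.* Take $M=\eta s$, $\xi=Me$ and $b=0$, with $n_1$ samples. On the event just found, (9) with $h=sMwu$ and $\tau=1$ gives
$$F\le C+\log s+\tfrac12M^2(1-w^2)+sMw\zeta\le M^2\big(\tfrac12-\tfrac{w^2}4\big),$$
provided $c_1$ is small and $s$ is large. By Lemma A.4, $\mathbb EF$ obeys the same bound up to $o(1)$.

*Step 3: the exchange.* Whenever $\mathbb EF$ obeys this bound, (8) gives $sMw^2/8\le|m|\le2sM$ w.h.p. Then (5) gives $\mathcal L\gtrsim sMw^2\bar g$.

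Now raise $b$ by $c_2sMw^2/p$ and delete one sample. This changes $\mathbb EF$ by $O(1/p)$, so the last inequality applies at the new value of $b$. By (6) and convexity, raising $b$ costs at most $\bar\alpha c_2sMw^2\bar g/p$, while the deletion gains $\mathcal L/p$. For small $c_2$, therefore, $\mathbb EF$ does not increase.

Repeat until $n$ samples remain. At that point $b\asymp sM\delta^2$ and $\mathbb EF\le M^2/2$. Take $\theta=m/b$. The norm and hinge bounds follow from (8), and the fourth-moment bound follows from (4) and (A1). ∎

### B.2 The margin vanishes linearly

For each $k$, the increments of $\mathbb E\Psi_k$ in $n$ are $O(1/p)$. We may therefore assume that $\mathbb E\Psi_k$ converges uniformly to a function $\psi_k(\alpha)$, for every integer $k$. Put
$$\chi(\alpha)=\sup_k\psi_k(\alpha),\qquad\kappa(\alpha)=(1+\chi(\alpha))^{-1/2}.$$
Up to constants, $\kappa$ is the largest margin that a unit vector attains with vanishing hinge loss.

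**Proposition B.2.** *For $\alpha<\alpha_\star$ we have $\kappa(\alpha)\asymp\alpha_\star-\alpha$.*

*Proof.* Lemma B.1 with $\eta\to0$ shows that $\chi(\alpha)<\infty$ for $\alpha<\alpha_\star$.

Conversely, suppose $\chi(\alpha)<\infty$. For large $k$ we have $\sum_i\theta_k\cdot z_i\ge n/2$ w.h.p., so $|\theta_k|\ge1/(2\Gamma)$ and $\rho_n\le2\Gamma\Psi_k/k$. By (2) and Lemma A.4, $\rho(\alpha)=0$. Hence $\chi=\infty$ above $\alpha_\star$.

Now take $\xi=0$ and $b=s$, with $s$ an integer. By (8), and by (9) with $\tau=s$ and $h=3s\theta_s$,
$$\Psi_s\le F|_{b=s}\le F|_{b=2s}\le C+9\Psi_s.\tag{10}$$
Convexity in $b$ and (6) then give $s\bar g\lesssim1+\mathbb EF$. Since $S\ge s$ and $v\le s^2$, (5) gives $s\bar g\gtrsim1$. Combining these with the second part of (7), and then using (5), we get
$$(S/s)^2\lesssim s\bar g\lesssim1+\mathbb EF,\qquad(S/s)^3\lesssim\mathcal L\lesssim(1+\mathbb EF)^{3/2}.\tag{11}$$

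Testing $\Psi_k$ at $m/s$ and using (8) gives $\Psi_k\le|m/s|^2/2+kF/s$. Below $\alpha_\star$, (10) keeps $\mathbb EF$ bounded as $s\to\infty$. So for fixed $k$ and large $s$, uniformly on compact sets of $\alpha<\alpha_\star$,
$$(S/s)^2\gtrsim1+\psi_k(\alpha).\tag{12}$$

Put $y_n=(1+\mathbb EF(n))^{-1/2}$. By (10), $y_n\asymp(1+\psi_s(\alpha))^{-1/2}$. By (6),
$$p(y_n-y_{n+1})=\tfrac12y_n^3\mathcal L(n)+o(1).$$
By (11), the right side is at most $C$. Sum from $\alpha$ to any $\alpha'>\alpha_\star$ and let $s\to\infty$. This gives $\kappa(\alpha)\lesssim\alpha'-\alpha$, which proves the upper bound.

For $\alpha<\alpha'<\alpha_\star$, the same summation with (11) and (12) gives
$$\kappa(\alpha)\gtrsim\int_\alpha^{\alpha'}\Big(\frac{1+\psi_k}{1+\chi}\Big)^{3/2}.$$
Let $k\to\infty$ by monotone convergence, and then let $\alpha'\uparrow\alpha_\star$. ∎

### B.3 Soft margins

The next lemma shows that sacrificing a small constant fraction of the samples does not improve the order of the margin, provided the violations are small in mean square.

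**Lemma B.3.** *There is $c_0>0$ with the following property. Let $\theta=O(1)$ be a symmetric function of the $n$ samples, with $|\theta|\le R$ w.h.p. Suppose that, for some $T>0$, asymptotically*
$$\mathbb P(\theta\cdot z_i<T)\le c_0,\qquad\mathbb E(\theta\cdot z_i)_-^2\le c_0T^2.$$
*Then $\alpha<\alpha_\star$ and $T\lesssim R(\alpha_\star-\alpha)$.*

*Proof.* Let $\alpha_0\le\alpha$ with $\alpha_0<\alpha_\star$. Consider the posterior with $b=s$ and $\xi=0$ on the first $\alpha_0p$ samples, and its forces $g_i$. For large $s$, (12) gives $S\gtrsim s/\kappa(\alpha_0)$.

For every real $x$ we have $x\ge T-T\mathbf 1_{x<T}-x_-$. By Cauchy–Schwarz and (5),
$$\mathbb E[g_i\,\theta\cdot z_i]\ge T\bar g\,(1-C\sqrt{c_0})\ge T\bar g/2.$$
Pairing the first identity in (7) with $\theta$ gives $T\bar g\lesssim RS/s^2$. By (11), $T\lesssim Rs/S\lesssim R\kappa(\alpha_0)$.

If $\alpha\ge\alpha_\star$, letting $\alpha_0\uparrow\alpha_\star$ contradicts $T>0$, by Proposition B.2. Otherwise take $\alpha_0=\alpha$. ∎

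**Corollary B.4.** *We have $\rho(\alpha_\star+\delta)\gtrsim\delta^7$ for $0<\delta\le\bar\alpha-\alpha_\star$.*

*Proof.* Suppose $\rho(\alpha_\star+\delta)<c_1\eta\delta$, and take $\theta$ from Lemma B.1 at $\alpha_\star$. Markov's and Hölder's inequalities give
$$\mathbb P(\theta\cdot z_i<\tfrac12)\lesssim\eta\delta^{-2},\qquad\mathbb E(\theta\cdot z_i)_-^2\lesssim\eta^{2/3}\delta^{-4}.$$
For $\eta=c\delta^6$ with $c$ small, this contradicts Lemma B.3. ∎

## C Proofs of the theorems

Unless stated otherwise, $b=0$ and $\xi=0$ from now on.

### C.1 Theorem 3.1(i)

*Upper bound.* Pair the first identity in (7) with $\theta_k$. Since $0\le g_i\le1$,
$$\frac1p\sum_ig_i-\frac{\Psi_k}k\le\frac{|m|\sqrt{2\Psi_k}}{s^2}.$$
Let $p\to\infty$ and then $k\to\infty$. Proposition B.2 gives $\bar g\lesssim S/(\delta s^2)$, and (7) gives $S\lesssim s$. By (5),
$$\mathcal L_{\rm B}\lesssim\frac{S^2}{\delta s^2}\lesssim\frac1\delta.\tag{13}$$

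*Lower bound.* We claim that for every $\alpha$, with the convention $1/0=\infty$,
$$\mathcal L_{\rm B}\gtrsim\min\Big(\sqrt S,\ \frac1{(\alpha_\star-\alpha)_+}\Big).\tag{14}$$
Let $C_1$ be a large constant. If $v\le C_1S^{3/2}$, the claim follows from (5).

Suppose instead that $v>C_1S^{3/2}$. By (3), (A1) and Markov's inequality, with probability at least $1-c_0/2$ we have $V_i\ge v/(2K)$ and $\sqrt{1+V_i}+|\omega_i|\le CS$. On this event, Lemma A.2(b) gives $m\cdot z_i\ge T:=cv/S$ w.h.p., if $C_1$ is large.

The same lemma and (4) give $(m\cdot z_i)_-\le C+|\omega_i|\mathbf 1\{|\omega_i|>v/(4K)\}$ w.h.p. The left side is always at most $|\omega_i|$, whose fourth moment is at most $CS^4$. Hence
$$\mathbb E(m\cdot z_i)_-^2\lesssim1+S^4/v^2\lesssim C_1^{-4}(v/S)^2+1.$$
Since $v/S\ge C_1$, this is at most $c_0T^2$ for large $C_1$. Lemma B.3 applied to $m$ gives $\alpha<\alpha_\star$ and $v\lesssim S^2(\alpha_\star-\alpha)$. With (5), this proves (14).

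Now let $\alpha<\alpha_\star$. If the minimum in (14) is $1/\delta$, we are done. Otherwise (13) gives $\mathcal L_{\rm B}^4\gtrsim S^2\gtrsim\delta s^2\mathcal L_{\rm B}$. Thus $\mathcal L_{\rm B}\gtrsim(\delta s^2)^{1/3}\ge1/\delta$ when $s\ge\delta^{-2}$. ∎

### C.2 Theorem 3.1(ii) and (iv)

We have $U(\theta)\ge p\rho_n|\theta|$ and $U(\hat\theta)\le U(0)\le n$. By convexity, $\langle U\rangle\le U(0)+\langle\theta\cdot\nabla U\rangle\le n+p$. For $\alpha>\alpha_\star$, Corollary B.4 therefore gives
$$|\hat\theta|+\langle|\theta|\rangle\lesssim\delta^{-7}\quad\text{w.h.p.}$$
By Jensen's inequality and $\Lambda\le\log2+\omega_-$, each of the three losses, conditionally on the data, is at most $C(1+|\hat\theta|+\langle|\theta|\rangle)$. This quantity is $O(1)$ on the exceptional event, so (ii) follows.

The Poincaré inequality gives $v\le\langle|\theta|\rangle^2+s^2/p\lesssim\delta^{-14}$. By (8), and by (9) with $h=0$ and $\tau=1$,
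$$\log s-7\log(1/\delta)-C\le\mathbb EF\le\log s+C\qquad(\alpha>\alpha_\star).$$
Below the threshold, use (9) with $\tau=\kappa s$ and $h=\tau\theta_k$, and let $k\to\infty$. This gives
$$0\le\mathbb EF\le\log(1/\delta)+C\qquad(\alpha<\alpha_\star).\tag{15}$$
By (6), the sum in (iv) is the difference between the values of $\mathbb EF$ at $\alpha_\star+\varepsilon$ and $\alpha_\star-\varepsilon$. ∎

### C.3 Theorem 3.1(iii)

*Step 1: the weights diverge.* In this step $\langle\cdot\rangle$ is either the posterior or the point mass at $\hat\theta$. The first identity in (7) holds in both cases. Suppose that $\langle|\theta|^2\rangle\le N^2$ w.h.p., with $N\ge1$. We show that this is impossible once $\varepsilon$ is small in terms of $N$.

Let $m_0$ be the mean of the posterior with prior scale and margin both equal to a large $s_0$, on the first $(\alpha_\star-\varepsilon)p$ samples. By (12) and Proposition B.2, $|m_0|\gtrsim s_0/\varepsilon$ w.h.p. for small $\varepsilon$. Put $e=m_0/\mathbb E|m_0|$.

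By (1) and (4), $\mathbb P(e\cdot z_i\ge c)\ge c$ for every $i\le n$. Also $\mathbb E\sum_{i\le n}(e\cdot z_i)_-\lesssim\varepsilon p$. For the samples that define $m_0$, this follows from (8) and (10) when $s_0$ is large. The others number at most $2\varepsilon p+o(p)$ and are independent of $e$.

Jensen's inequality gives $g_i\ge\exp(-1-\langle|\theta\cdot z_i|\rangle)$. By (2) and Markov's inequality, $g_i\ge e^{-CN}$ outside an event of probability $c/2$. Pairing (7) with $e$ yields
$$ce^{-CN}-C\varepsilon\le\frac1p\,\mathbb E\sum_ig_i\,e\cdot z_i\le\frac N{s^2}\le N\varepsilon^2,$$
which fails for small $\varepsilon$.

By Lemma A.4, both $S$ and $|\hat\theta|$ therefore exceed any given $N$ w.h.p. once $\varepsilon$ is small. Now (14) gives $\mathcal L_{\rm B}\gtrsim\sqrt N$, and (1) gives $\mathcal L_{\rm erm}\gtrsim N$.

*Step 2: leaving one sample out of the minimizer.* Let $\hat\theta^{-i}$, $H_{-i}$ and $U_{-i}$ be computed without sample $i$. In the rest of this proof, put
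$$\omega_i=\hat\theta^{-i}\cdot z_i,\qquad V_i=z_i^\top H_{-i}^{-1}z_i,\qquad u_i=\hat\theta\cdot z_i,\qquad t=\sigma(-u_i).$$
Then $\nabla U_{-i}(\hat\theta)=tz_i$. Strong convexity gives $u_i\ge\omega_i$ and $|\hat\theta-\hat\theta^{-i}|=O(p^{-1/2})$.

Let $Z$ be the matrix with rows $z_j$. By (A1), $\mathbb E\|ZZ^\top\|_F^2=O(p^3)$, so $\|Z\|=O_P(p^{3/4})$. At $\tilde\theta=\hat\theta^{-i}+tH_{-i}^{-1}z_i$, Taylor's formula gives
$$|\nabla U_{-i}(\tilde\theta)-tz_i|\le\|Z\|\Big(\sum_{j\ne i}(z_j^\top H_{-i}^{-1}z_i)^4\Big)^{1/2}=O_P(p^{1/4}).$$
The last step uses (A1) and $|H_{-i}^{-1}z_j|=O(p^{-1/2})$. Hence $|\hat\theta-\tilde\theta|=O_P(p^{-3/4})$, and
$$u_i=\omega_i+V_i\,\sigma(-u_i)+o_P(1).\tag{16}$$
The nuclear norm of $H-H_{-i}$ is at most $Kp(1+\sqrt n\,\|Z\|\,|\hat\theta-\hat\theta^{-i}|)=O_P(p^{7/4})$. It follows that $\operatorname{Tr}H^{-1}-\operatorname{Tr}H_{-i}^{-1}=o_P(1)$.

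*Step 3: the Laplace loss.* Let $R$ be the limit of $|\hat\theta|$, which by Step 1 is as large as we wish. Suppose $\mathcal L_{\rm Lap}\le M$, where $M\ge1$. Lemma A.3 applies to $\mathcal N(\hat\theta,H^{-1})$ and bounds the conditional loss below by $cR^2/(R+\operatorname{Tr}H^{-1})$. By Markov's inequality, for large $R$ the event $E=\{\operatorname{Tr}H^{-1}\ge cR^2/M\}$ has probability at least $1-c_0/2$.

On $E$, Step 2 and (A2) give $V_i\gtrsim R^2/M$ w.h.p. By (16), $u_i<0$ then forces $\omega_i\le-cR^2/M$. Since $u_i\ge\omega_i$ and $\mathbb E\omega_i^4\lesssim R^4$,
$$\mathbb E[\mathbf 1_E(u_i)_-^2]\lesssim M^2.$$
Take $T=CM$ with $C$ large. On $E$, the inequality $u_i<T$ forces $\omega_i\le T+1-c\,\sigma(-T)R^2/M$ w.h.p., and this has probability below $c_0/4$ for large $R$. So $\mathbf 1_E\hat\theta$ satisfies the hypotheses of Lemma B.3, which contradicts $\alpha\ge\alpha_\star$. ∎

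### C.4 Theorem 3.2

All limits are taken as in the statement. Theorem 3.1(i), (5) and (13) give $|m|\asymp S\asymp s$ and $v\asymp\delta s^2$ for small $\delta$. By (A1), (3) and (A4), the ratios $|\omega|/s$ and $V/(\delta s^2)$ are bounded away from $0$ and $\infty$ in probability. Since $\delta s\to\infty$,
$$|\omega|/\sqrt V\to\infty,\qquad|\omega|/V\to0\qquad\text{in probability}.$$
Thus $\sigma_V(\omega)-\mathbf 1_{\omega>0}\to0$. This proves the first assertion, and shows that $\mathcal E_{\rm B}-\mathbb P(\omega<0)\to0$.

*Error and calibration.* Let $a_i$ be the posterior covariance of $\theta\cdot z_i$ and $\ell'(\theta\cdot z_i)$, which is $O(1)$. The identity $\langle(\theta-m)\cdot\nabla U\rangle=p$ reads
$$\sum_ia_i=p\,(1-v/s^2).\tag{17}$$
By Lemma A.1 and a one-dimensional integration by parts, as $p\to\infty$,
$$a_i=1-\operatorname{Var}(\pi_{\omega_i,V_i})/V_i+o_P(1),$$
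and the main term lies in $[0,1]$. It tends to $1$ on $\{\omega_i<0\}$ by Lemma A.2(b). It tends to $0$ on $\{\omega_i>0\}$, where the weight $\sigma(u)$ tends to $1$. So $\mathbb E|a_i-\mathbf 1_{\omega_i<0}|\to0$, and (17) gives $\alpha\,\mathbb P(\omega<0)\to1$. Finally, $|\mathrm{ECE}_{\rm B}-\mathcal E_{\rm B}|\le\mathbb E\min(\hat f_{\rm B},1-\hat f_{\rm B})$.

*The residue.* By (6), the sum in the theorem equals $\mathbb EF$, and (15) is the required upper bound. For the lower bound, fix $\varepsilon>0$ and let
$$I=\{i:\langle(\theta\cdot z_i)^2\rangle\le(M\delta s)^2\}.$$
By Lemma A.2(b) and (4), for large $M$ and then small $\delta$, the events $\{i\in I\}$ and $\{\omega_i<0\}$ differ with probability at most $\varepsilon$. By (17), $\mathbb E\big||I|-p\big|\lesssim\varepsilon p$.

Scan a *fixed* set of indices in order. Keep $i$ if the squared distance of $z_i$ from the span of the vectors already kept is at least $\varepsilon p/(2K)$, and stop when $\lfloor(1-\varepsilon)p\rfloor$ have been kept. By (A2), each index is rejected with conditional probability at most $\varepsilon_p$. The probability that some set of indices suffers $\varepsilon p$ rejections is therefore at most $4^n\varepsilon_p^{\varepsilon p}\to0$.

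Applied to $I$, the scan thus produces $J\subset I$ with $\mathbb E|J|\ge(1-C\varepsilon)p$. The prior covariance of $(\theta\cdot z_i)_{i\in J}$ has determinant at least $(\varepsilon s^2/2K)^{|J|}$. The posterior entropy of this vector is at most $\frac12|J|\log(2\pi e(M\delta s)^2)$. Relative entropy decreases under projection, so
$$pF\ge|J|\big(\log(1/\delta)-C(M,\varepsilon)\big).$$
Take expectations, let $\delta\to0$, and then let $\varepsilon\to0$. ∎

### C.5 Theorem 3.3

The scale $s=0$ has evidence $2^{-n}$ and loss $\log2$. If the selected scale is $s>0$, it therefore has $F\le(n/p)\log2$. Then (8) gives $|m|^2\lesssim s^2\lesssim v$, so $S^2\lesssim1+v$.

Lemma A.3 holds conditionally on the data, uniformly over measures whose potential is $p/s_{\max}^2$-strongly convex. It bounds the conditional test loss by $CS^2/(S+v)\le C$. ∎

### C.6 Theorem 3.4

We have $\ell(Tx)\le e^{-T}+T(1-x)_+$ for $T\ge0$. Evaluate $U$ at $T\theta_k$, with $T=2\log s$ and $k$ large. For $s\ge2$, Proposition B.2 gives w.h.p.
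$$U(\hat\theta)\le p\eta_s,\qquad\eta_s=\frac{C\log^2s}{\delta^2s^2}.$$
Hence $|\hat\theta|^2\le2s^2\eta_s$. Since $\ell''\le\ell$, we also have $\operatorname{Tr}H\lesssim p^2\eta_s$, and so
$$\operatorname{Tr}H^{-1}\ge p^2/\operatorname{Tr}H\gtrsim1/\eta_s.$$

For a fresh sample, put $\omega=\hat\theta\cdot z$ and $V=z^\top H^{-1}z$. Then $\mathbb E\omega^2\lesssim s^2\eta_s$, while $V\gtrsim1/\eta_s$ w.h.p. by (A2). Integrating the bound on $g$ in Lemma A.2(a) gives
$$|\Lambda-\log2|\lesssim|\omega|/\sqrt V+\omega^2/V.$$
On the exceptional event we use $\Lambda\le\log2+|\omega|$. Since $s^2\eta_s^2\to0$, we get $\mathbb E|\Lambda-\log2|\to0$, which proves both claims about $\hat f_{\rm Lap}$.

For large $s$, the mean training loss is below $1/s$ w.h.p. By Jensen's inequality the mean training margin is then at least $\log s-1$, and it is at most $\Gamma|\hat\theta|$. By (1) and (2), $\mathcal L_{\rm erm}\gtrsim\mathbb E|\hat\theta|\gtrsim\log s$. ∎
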